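# Landmark Ordinal Embedding at Zero Loss: A Sharp Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark ordinal embedding places $n$ objects in $\mathbb R^d$ so as to respect their rankings by distance from a few landmarks. We ask how far an object can be from its true position when every constraint is satisfied. For random points in a smooth convex body of dimension $d\ge2$, and any fixed number $L\ge d+2$ of landmarks drawn from the data, we prove that the worst case is $\Theta((\ln n)^d/n)$. The dimension enters the rate only as the power of a logarithm. This power is set by the points which are nearly collinear with two landmarks. When no line through two landmarks meets the support of the data, the worst case is at least $\exp(c\sqrt{\ln n})/n$.

## 1. Introduction

We study how accurately a configuration in $\mathbb R^d$ is determined by a fixed number of distance rankings. In the landmark design of Jamieson & Nowak (2011), each of $L$ landmarks sorts all $n$ objects by distance, and each object sorts the landmarks. This takes $O(Ln\log n)$ comparisons. Anderton & Aslam (2019) fit these triplets with the Soft Ordinal Embedding loss of Terada & von Luxburg (2014). They call the method L-SOE and report nearly perfect recovery whenever the loss is driven to zero.

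They conjecture that with $O(d)$ landmarks, every zero-loss embedding converges uniformly to the truth. They also analyze a second phase, used in their algorithm LLOE, in which a new point is confined to spherical shells between its neighbors in several rankings. If the $n$ reference points have known positions, the error is $O(\ln n/n)$, the thickness of a shell.

In L-SOE no position is known. The walls of a shell are other objects, and these can move. A point may push its neighbors along one ranking, they may push their neighbors along the other rankings, and so on. This raises our question: *how far can a point travel by pushing the others out of its way?*

We make three contributions.

1. One point can be moved by order $(\ln n)^d/n$ without violating any triplet.
2. For landmarks drawn from the data, no zero-loss embedding is worse than this, up to a constant. In particular, the conjecture holds with $d+2$ landmarks for densities bounded above and below on smooth convex bodies.
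3. If the lines through pairs of landmarks avoid the support, no bound of the form $\mathrm{polylog}(n)/n$ holds.

**Our Approach.** Both bounds follow a push as it passes between rankings. A pushed point can usually step sideways and pass on a weaker push. Near a line through two landmarks, it must pass on almost all of it. The lower bound builds a cascade of pushes which dies out. The upper bound shows that a larger cascade spreads until it deforms the whole configuration continuously, and that the only such deformations are similarities.

### 1.1. Related Work

Kleindessner & von Luxburg (2014) proved that the order of all pairwise distances determines a configuration in the limit. Arias-Castro (2017) gave uniform rates. For random points these are $(\ln n/n)^{1/d}$ from all quadruples, and the square root of this from all triplets. His landmark results require the landmarks to become dense. Further uniqueness theorems cover unfolding (Arias-Castro et al., 2023) and spherical embedding (Coda & Arias-Castro, 2026). Our upper bound improves on both rates above for random points while using only $d+2$ rankings. We know of no published uniform rate for a fixed number of noiseless rankings.

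Ellenberg & Jain (2019) found nearly optimal rates from all triplets on the line. They also ask whether the set of valid embeddings is round or pointed. For the landmark design, our lower bound exhibits a distant part of that set, reached by moving few objects in a coordinated way.

Jain et al. (2016) and Ghosh et al. (2019) bound average errors under noise models in which response probabilities carry metric information. Anderton et al. (2018) use objects near a segment to build coordinate axes. Such objects are central here too, for a different reason.

Several of our tools are borrowed. Exponential weights come from branching random walks (Biggins, 1977). Growing two neighborhoods and joining them with fresh edges is a standard random graph argument (Bollobás, 2001). The equation in Lemma 3 is an abelian relation in the sense of web geometry (Pereira & Pirio, 2015).

## 2. Landmark Rankings

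### 2.1. Model

Fix $d\ge2$ and $L\ge d+2$. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $p$ be a density on $\Omega$ lying between two positive constants. The first $L$ points are fixed landmarks, $x_i=a_i$. The points $x_{L+1},\dots,x_n$ are i.i.d. from $p$. If the landmarks are sampled too, we condition on them. Write
$$r_i(x)=\|x-a_i\|,\qquad R_i=\max_{\overline\Omega}r_i,\qquad \ell_n=(\ln n)^d/n .$$

An embedding $\hat X=(\hat x_1,\dots,\hat x_n)$ in $\mathbb R^d$ is *exact* if it strictly preserves each landmark's ranking of the points and each point's ranking of the landmarks. Up to scale, these are the embeddings with zero L-SOE loss. With $T$ ranging over similarity transformations, set
$$\operatorname{err}(\hat X)=\inf_T\max_k\|T\hat x_k-x_k\|,\qquad \Delta_n=\sup_{\hat X\text{ exact}}\operatorname{err}(\hat X).$$

We use three general position conditions.

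- **(G1)** Any $d+1$ landmarks are affinely independent, and the distances between landmarks are distinct.
- **(G2)** Put $b_i=a_i-a_4$, $A_1=b_2\cdot b_3$, $A_2=b_3\cdot b_1$ and $A_3=b_1\cdot b_2$. Then $A_1A_2A_3\Gamma\ne0$, where
$$\Gamma=(A_2-A_1)A_3^2\|b_3\|^2+(A_3-A_2)A_1^2\|b_1\|^2+(A_1-A_3)A_2^2\|b_2\|^2 .$$
- **(G3)** No point of $\overline\Omega$ is a farthest point from two of $a_1,\dots,a_{d+2}$.

Sampled landmarks satisfy (G1) and (G2) almost surely. The polynomial $\Gamma$ is nonzero because, for unit vectors $b_i$, it is a Vandermonde determinant in the $A_i$.

They also satisfy (G3) almost surely if $\partial\Omega$ is $C^1$. The farthest-distance function is convex, hence differentiable almost everywhere, so each landmark almost surely has a unique farthest point. Any landmark sharing that point must lie on the normal line there.

Constants $c,C>0$ may depend on $d$, $\Omega$, $p$ and the landmarks. "With high probability" means with probability tending to one as $n\to\infty$.

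### 2.2. Geometric Insights

Let $\alpha_i(x)$ be the distance from $x$ to the nearest line through $a_i$ and another landmark. A point pushed in ranking $i$ can weaken the push by a fraction proportional to $\alpha_i(x)$. This and all later statements are proven in the appendix.

**Lemma 1 (Sidestep).** *Assume (G1). There is $c>0$ such that, whenever $x\in\Omega$, $\alpha=\alpha_i(x)>0$ and $|\delta|\le c\alpha^2$, some $x'$ with $\|x'-x\|\le2|\delta|$ satisfies*
$$r_i(x')=r_i(x)+\delta,\qquad |r_j(x')-r_j(x)|\le(1-c\alpha)|\delta|\quad(j\ne i).$$

Near a segment between landmarks, one cannot do much better. For landmarks $a,b$, define
$$r(x)=\|x-a\|,\qquad s(x)=\|a-b\|-\|x-b\|,\qquad e=r-s\ge0 .$$
The excess $e$ vanishes on the segment and grows like the squared distance from it.

**Lemma 2 (Transmission).** *Let $a,b\in\Omega$ and let $J\subset(0,\|a-b\|)$ be compact. There are $e_0,c,C>0$ such that, where $r\in J$ and $0<e\le e_0$:*

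1. *the pair $(r,s)$ of a random point has density at least $c\,e^{(d-3)/2}$;*
2. *moving each of $x,a,b$ by at most $H$ changes $e$ by at most $C(H\sqrt e+H^2)$.*

A heuristic count now predicts the rate. A push of length $M/n$ meets about $M$ points. A fraction $\alpha$ of them receive at least $1-\alpha$ of the push, and a fraction $\alpha^{d-1}$ of those lie within $\alpha$ of a line. So about $M\alpha^d$ points pass the push on with relative loss $O(\alpha)$.

With $\alpha$ a large multiple of $M^{-1/d}$, the number of strong pushes doubles for about $M^{1/d}$ generations. The cascade should therefore reach the whole sample when $M^{1/d}$ is of order $\ln n$.

## 3. Large-Error Embeddings

The first half of the prediction is that smaller cascades can be absorbed.

**Theorem 1 (Lower bounds).** *Assume (G1). There is $c>0$ such that:*

1. *$\Delta_n\ge c(\ln n)^d/n$ with high probability;*
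2. *if no line through two landmarks meets $\overline\Omega$, then $\Delta_n\ge\exp(c\sqrt{\ln n})/n$ with high probability.*

The proof moves one point and applies Lemma 1 to everything in its way. A push of length $M/n$ is given weight $\exp(KM^{1/d})$. For large $K$, the pushes it causes have at most half its weight in expectation. The cascade then ends before it can run into itself. It moves at most $n^{1/10}$ points and no landmark.

## 4. Convergence of L-SOE

In this section the landmarks lie in $\Omega$ and satisfy (G1)–(G3). We use only the rankings made by $a_1,\dots,a_{d+2}$, and sums over $i$ run over these landmarks. Fix an affine dependence $\sum\lambda_i=0$, $\sum\lambda_ia_i=0$. By (G1), every $\lambda_i$ is nonzero.

**Ruling out global deformations.** The function $\sum\lambda_ir_i^2$ is constant. We first show that there is no other additive relation among the distances.

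**Lemma 3 (Radial relations).** *Let $\Psi_i$ be locally bounded measurable functions on $(0,R_i)$ with $\sum\Psi_i(r_i(x))=0$ for almost every $x\in\Omega$. Then there are constants $\kappa,\beta_i$ with $\Psi_i(r)=\kappa\lambda_ir^2+\beta_i$ almost everywhere.*

The squared distances in any embedding satisfy a linear relation of their own. Comparing the two relations gives convergence, without a rate.

**Lemma 4 (Consistency).** *Along any sequence of samples which contain the landmarks and become dense in $\Omega$, the errors of exact embeddings tend to zero.*

**Ruling out local deformations.** Given an exact embedding, let $\phi_i$ be the piecewise linear function with
$$\phi_i(r_i(x_k))=\|\hat x_k-\hat a_i\|,$$
extended as a constant beyond the largest sample radius. It is nondecreasing. The function $g_i(r)=\phi_i(r)-r$ is the error in the shell of radius $r$. The next lemma says that an error much larger than $\ell_n$ is shared by all nearby radii.

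**Lemma 5 (Spreading).** *Let $J\subset(0,\|a_i-a_j\|)$ be a compact interval. There is $C$ such that for every small $\epsilon>0$ there is $K$ for which the following holds with high probability. For every exact embedding, with $H=\max_k\|\hat x_k-x_k\|$, and all $\rho_1,\rho_2\in J$ with $|\rho_1-\rho_2|\le\epsilon^2$,*
$$|g_i(\rho_1)-g_i(\rho_2)|\le C\epsilon H+K\min\{\ell_n+H^2\ln n,\ \ n^{-1/3}+H^2\}.$$

The proof joins the two radii by chains of $O(\ln n)$ sample points, almost all within $O(\epsilon/\ln n)$ of the segment from $a_i$ to $a_j$.

**Bounding the worst case.** These lemmas combine to match Theorem 1.

**Theorem 2 (Sharp rate).** *Let $L\ge d+2$ landmarks lie in $\Omega$ and satisfy (G1)–(G3). There are $c,C>0$ such that with high probability*
$$c\,\frac{(\ln n)^d}{n}\le\Delta_n\le C\,\frac{(\ln n)^d}{n}.$$

The theorem also gives a guarantee for placing new points, with the landmarks as anchors, which does not assume known reference positions.

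**Corollary 1 (New points).** *Under the same assumptions, with high probability every exact embedding has a similarity $T$ with the following property. If any $x\in\overline\Omega$ is inserted into the landmarks' rankings, and $\hat x$ respects the resulting order, then $\|T\hat x-x\|\le C\ell_n$.*

## 5. Final Thoughts

Letting the walls of the shells move raises the worst-case rate from $\ln n/n$ to $(\ln n)^d/n$. The cost is this small because some objects are nearly collinear with two landmarks. Such objects are poorly located by that pair, but they tie its two rankings together. This is a reason to draw landmarks from the data.

Our results concern fixed $d$ and $L$, noiseless triplets, and embeddings which reach zero loss. The upper constant comes from a compactness argument and is not explicit. We have not proven an upper bound for $d+1$ landmarks, or one matching the second part of Theorem 1.

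## Appendix

Ties between distances have probability zero, and we ignore them.

### A. Proofs of the Geometric Lemmas

**Proof of Lemma 1.** Let $u_j=(x-a_j)/r_j(x)$, and let $\theta_j\in(0,\pi/2]$ be the angle between the lines $\mathbb Ru_i$ and $\mathbb Ru_j$. Computing the area of the triangle $xa_ia_j$ in two ways gives
$$\sin\theta_j\ge\frac{\|a_i-a_j\|\,\alpha}{r_i(x)r_j(x)}\ge c\alpha .$$
No three landmarks are collinear, and $\Omega$ is bounded. So there is a constant $\theta_0\in(0,\pi/2)$ such that at most one $j\ne i$ has $\theta_j<\theta_0$.

Take the $j$ with the smallest angle, and write $\pm u_j=u_i\cos\theta_j+z\sin\theta_j$ with $z$ a unit vector orthogonal to $u_i$. Put $\gamma=(1-\cos\theta_0)/2$ and $v=u_i-\gamma z$. Then
$$u_i\cdot v=1,\qquad |u_j\cdot v|\le1-\gamma\sin\theta_j,\qquad |u_k\cdot v|\le1-\gamma\quad(k\ne i,j).$$
Every landmark is at distance at least $\alpha$ from $x$. Hence $r_k(x+tv)-r_k(x)=t\,u_k\cdot v+O(t^2/\alpha)$ for all $k$.

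Choose $t=\delta+O(\delta^2/\alpha)$ so that $r_i$ changes by exactly $\delta$. If $|\delta|/\alpha^2$ is small enough, the remainders use up at most half of the gain in each other distance. ∎

**Proof of Lemma 2.** Let $D=\|a-b\|$. Use the coordinate $z$ along the segment and the distance $\alpha$ from its line. For small $e_0$, the region in question is a thin tube inside $\Omega$ which stays away from $a$ and $b$. There $e\asymp\alpha^2$.

The volume element is a constant times $\alpha^{d-2}\,dz\,d\alpha$, and
$$\left|\frac{\partial(r,s)}{\partial(z,\alpha)}\right|=\frac{\alpha D}{r(D-s)} .$$
This proves the first claim.

As a function of $(x,a,b)$, the excess is smooth near the tube. It attains its minimum when $x$ is on the segment, so its gradient is $O(\alpha)$. Taylor's theorem gives the second claim for small $H$. For other $H$, the trivial bound $6H$ suffices. ∎

### B. Proof of Theorem 1

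We use two facts about a sphere of bounded radius centered at $a_i$. The part where $\alpha_i\le t$ has area $O(t^{d-1})$, and the part inside any slab of width $t$ has area $O(\sqrt t)$.

**The cascade.** Let $h=n^{-1+o(1)}$, to be chosen below. Reveal $x_{L+1}$, the *root*, and move it by $h$ in a fixed direction.

A move which changes $r_j$ from $\rho$ to $\rho+\delta$ *opens a $j$-shell*, the set where $r_j$ lies strictly between $\rho$ and $\rho+2\delta$. The *size* of this shell is $M=n|\delta|$. The root opens one shell for each landmark.

Process the shells in order of creation. To process an $i$-shell, test the unrevealed points one at a time, and reveal those lying in it. Such a point has $r_i=\rho+2\delta\tau$ for some $\tau\in(0,1)$. Move it by Lemma 1, changing $r_i$ by $(1-\tau)\delta$. It opens a $j$-shell for each $j\ne i$, of size at most
$$M(1-\tau)(1-c\alpha_i).\tag{1}$$
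In particular, every shell has width at most $2h$.

Count the landmarks as revealed from the start. Call a point found in an $i$-shell *bad* if any of the following holds:

- $\alpha_i<n^{-1/3}$;
- it is within $n^{-1/3}$ of the bisector of two landmarks;
- for some $j\ne i$, its radius $r_j$ is within $4h$ of that of an earlier revealed point.

The root is tested in the same way for all $i$ and $j$, and is bad with probability $o(1)$. Abort if a bad point is found or more than $N=n^{1/10}$ shells are opened. Lemma 1 applies to all points which are not bad, since $h=o(n^{-2/3})$.

**A completed cascade is exact.** The openers of two $j$-shells have radii $r_j$ more than $4h$ apart, so the $j$-shells are disjoint. They contain no landmark and no opener of a $j$-shell. Every other revealed point was found in a $j$-shell. Hence the sample points in a $j$-shell are exactly those found when it was processed.

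In that shell, the opener's radius goes from $\rho$ to $\rho+\delta$, and a member's goes from $\rho+2\delta\tau$ to $\rho+\delta+\delta\tau$. Their order is preserved, and they stay in the shell. No other radius $r_j$ changes, so ranking $j$ is preserved. Each point moves by at most $2h$ and so crosses no bisector.

**Bad points are unlikely.** Before an abort, the shells have total probability $O(Nh)=o(1)$. Given the history, an unrevealed point is only known to avoid some of them. Its conditional density is therefore at most $2\sup p$.

On a sphere centered at $a_i$, the function $r_j^2$ agrees with an affine function whose gradient has norm $2\|a_i-a_j\|$. The third kind of badness thus confines a point to $O(N)$ slabs of width $O(h)$. By the area bounds, the probability of ever finding a bad point in a shell is at most
$$CN\cdot nh\cdot\big(n^{-1/6}+N\sqrt h\big)=o(1).$$

**The cascade is small.** Give a shell of size $M$ the weight $W(M)=\exp(KM^{1/d})\ge1$. Its children are the shells opened while it is processed. By (1), a child has weight at most
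$$W(M)\exp\big(-cKM^{1/d}(\tau+\alpha_i)\big).$$
Integrate first over each sphere and then over $\tau$. The conditional expected weight of all the children is at most
$$CM\,W(M)\,(KM^{1/d})^{-(d-1)}(KM^{1/d})^{-1}=CK^{-d}\,W(M).$$
Fix $K$ so that this is at most $W(M)/2$. The total weight $Z$ of all opened shells is bounded for each $n$ and satisfies $\mathbb EZ\le LW(nh)+\frac12\mathbb EZ$.

Take $h=(20K)^{-d}\ell_n$, so that $W(nh)=n^{1/20}$. By Markov's inequality, more than $N$ shells are opened with probability $O(n^{-1/20})$. So with high probability the cascade completes.

**The error.** The landmarks have not moved, and they affinely span $\mathbb R^d$. A similarity which moves each of them by at most $\eta$ moves the displaced root by at most $C\eta$. The error is therefore at least $h/(C+1)$. This proves the first claim.

For the second, $\alpha_i$ is bounded below on $\Omega$. A shell of size $M$ then has at most $C_1M$ children in expectation, each of size at most $\theta M$, for constants $C_1$ and $\theta<1$. Use instead
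$$W(M)=\prod_{k\ge0}\max\{1,\,2C_1M\theta^k\}.$$
This weight is nondecreasing and satisfies $C_1M\,W(\theta M)\le W(M)/2$. Also $\ln W(M)=O(\ln^2M)$ as $M\to\infty$. So $W(nh)\le n^{1/20}$ when $nh=\exp(c\sqrt{\ln n})$ with $c$ small, and the same argument applies. ∎

### C. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We first show that each $\Psi_i$ is real analytic, using two facts about analytic wave front sets (Hörmander, 1990, Theorems 8.4.5 and 8.5.1).

- A distribution is analytic near $x$ if its analytic wave front set has no direction over $x$.
- The pullback of a distribution on $\mathbb R$ by an analytic submersion $r$ has only directions parallel to $\nabla r(x)$ over $x$.

Take $x\in\Omega$ on no line through two landmarks. The gradients $\nabla r_i(x)$ are pairwise nonparallel. Since $\Psi_i\circ r_i=-\sum_{j\ne i}\Psi_j\circ r_j$, any direction for $\Psi_i\circ r_i$ would be parallel to two of them. So there is none. Every radius in $(0,R_i)$ is attained at such an $x$, so $\Psi_i$ agrees almost everywhere with an analytic function.

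Put the origin at $a_4$. Write $\Psi_i(r)=\lambda_iP_i(r^2)$ and $f_i=P_i'$. Differentiating the relation gives
$$\sum_i\lambda_if_i(r_i^2)\,(x-a_i)=0.\tag{2}$$
At $x=ta_k$, with $k\ne4$ and $t\ne0$ small, this is a linear dependence among the $d+1$ vectors $a_i$, $i\ne4$. Every such dependence is a multiple of $(\lambda_i)_{i\ne4}$. Therefore
$$f_i\big(r_i(ta_k)^2\big)\text{ has the same value for all }i\notin\{4,k\}.\tag{3}$$

For $i=1,2,3$, regard $f_i$ as a function of $z_i=A_i(r_i^2-\|a_i\|^2)$ near zero. At $x=ta_3$,
$$z_1=-2A_1A_2t+A_1\|a_3\|^2t^2,\qquad z_2=-2A_1A_2t+A_2\|a_3\|^2t^2 .$$
So (3) says that $f_1(z_1)=f_2(z_2)$, where
$$z_2=z_1+\frac{(A_2-A_1)\|a_3\|^2}{4A_1^2A_2^2}\,z_1^2+O(z_1^3).$$
The lines through $a_1$ and $a_2$ give the two cyclic shifts of this identity. Composing all three,
$$f_1(z)=f_1\big(z+\gamma z^2+O(z^3)\big),\qquad \gamma=\frac{\Gamma}{4A_1^2A_2^2A_3^2}\ne0 .$$
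If $\mu z^m$ were the first nonconstant term of $f_1$, the two sides would differ by $m\mu\gamma z^{m+1}+O(z^{m+2})$. Hence $f_1$ is a constant $\kappa$.

For $i\notin\{1,4\}$, apply (3) with $k\in\{2,3\}\setminus\{i\}$. It gives $f_i=\kappa$ on an interval, and so everywhere by analyticity. Then (2) gives $f_4=\kappa$. ∎

Say that a sequence converges *on the sample* if its largest deviation from the limit, over the sample points, tends to zero.

**Extreme radii.** By (G3), each point of $\overline\Omega$ has $r_i\in\{0,R_i\}$ for at most one $i\le d+2$. By compactness, there is $\eta_0>0$ such that
$$\text{every }x\in\overline\Omega\text{ has }r_i(x)\in[\eta_0,R_i-\eta_0]\text{ for all but at most one }i\le d+2.\tag{4}$$
Suppose that $\Psi_i^n\to\Psi_i$ locally uniformly on $(0,R_i)$, with limits as in Lemma 3, and that $\sum\Psi_i^n\circ r_i\to0$ on the sample. Then each $\Psi_i^n\circ r_i$ converges on the sample. Indeed, at each point (4) controls all terms but one, and the sum controls the last.

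Let $\mathcal V$ be the $(d+2)$-dimensional space spanned by $1$, the coordinates of $x$, and $\|x\|^2$. It is also spanned by $1$ and the $r_i^2$.

**Proof of Lemma 4.** It suffices to show that every subsequence has a further subsequence along which the error tends to zero.

Let $\mathcal V_n$ be the space of functions on the sample spanned by $1$, the coordinates of $\hat x$, and $\|\hat x\|^2$. It has dimension at most $d+2$. It contains $1$ and the $d+2$ functions $\phi_i(r_i)^2$, so some nontrivial combination $\sum c_i\phi_i(r_i)^2$ is constant. Put
$$\Psi_i^n(r)=c_i\big(\phi_i(r)^2-\phi_i(r_i(a_1))^2\big).$$
These functions are monotone and not all zero, and $\sum\Psi_i^n\circ r_i=0$ on the sample. Scale the $c_i$ so that $\max_{i,k}|\Psi_i^n(r_i(x_k))|=1$.

By Helly's selection theorem, a subsequence converges pointwise to monotone functions $\Psi_i$. Since the sample becomes dense, $\sum\Psi_i(r_i(x))=0$ whenever each $r_i(x)$ is a continuity point. Lemma 3 and monotonicity give $\Psi_i=\kappa\lambda_ir^2+\beta_i$ on $(0,R_i)$, with locally uniform convergence. By the remark on extreme radii, the convergence holds on the sample. The functions vanish at $a_1$ and have largest absolute value one, so $\kappa\ne0$.

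Thus $\mathcal V_n$ contains $d+2$ functions converging on the sample to a basis of $\mathcal V$. For large $n$ they form a basis of $\mathcal V_n$, in which bounded functions have bounded coefficients. So every bounded sequence in $\mathcal V_n$ has a subsequence converging on the sample to a member of $\mathcal V$.

Translate and scale the embedding so that $\hat a_1=0$ and $\max_k\|\hat x_k\|=1$. This does not change $\mathcal V_n$. Along a subsequence, $\hat x$ converges on the sample to a nonconstant map
$$F(x)=b+Qx+\|x\|^2z\qquad\text{with }\|F\|^2\in\mathcal V.$$
The quartic term of $\|F\|^2$ forces $z=0$. The quadratic term then forces $Q^\top Q$ to be a multiple of the identity. Hence $F$ is a similarity. ∎

### D. Proof of Lemma 5

Apply Lemma 2 with $a=a_i$, $b=a_j$ and an interval slightly larger than $J$. Write $g=g_i$, $D=\|a-b\|$ and
$$\tilde g(s)=\|\hat a_i-\hat a_j\|-\phi_j(D-s)-s .$$
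Both $g(r)+r$ and $\tilde g(s)+s$ are nondecreasing. So
$$g(t')\ge g(t)-(t'-t),\qquad\tilde g(t')\ge\tilde g(t)-(t'-t)\qquad(t'\ge t).\tag{5}$$
At a sample point, $g(r)-\tilde g(s)$ is the change in its excess. Therefore
$$|g(r)-\tilde g(s)|\le C(H\sqrt e+H^2).\tag{6}$$

We prove the stated bound for $|g(\rho)-\tilde g(\sigma)|$, whenever $\rho\in J$ and $\rho-\sigma\in[\epsilon^2,3\epsilon^2]$. The lemma follows by comparing both $\rho_1$ and $\rho_2$ with $\sigma=\rho_1-2\epsilon^2$. We bound $g(\rho)-\tilde g(\sigma)$ from above. Exchanging "up" and "down" in the argument bounds it from below.

**One link.** With high probability, every grid square of side $n^{-1/3}$ in the band $\epsilon^2/2\le r-s\le4\epsilon^2$, with $r$ near $J$, contains a sample point. Choose a point with $0\le r-\rho\le2n^{-1/3}$ and $0\le\sigma-s\le2n^{-1/3}$. By (5) and (6),
$$g(\rho)-\tilde g(\sigma)\le C(\epsilon H+H^2)+4n^{-1/3}.$$
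This gives the second term of the minimum.

**A random graph.** We may couple the sample so that, with high probability, it contains three independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ of intensity $np/4$. For a large constant $K_0$, put
$$\alpha=\frac{\epsilon}{\ln n},\qquad w=\frac{K_0(\ln n)^{d-1}}n,\qquad I_k=[kw,(k+1)w).$$
The *upward graph* has an $r$-node and an $s$-node for each bin $I_k$. For each pair with $(k-l)w\in[\alpha^2,2\alpha^2]$, draw an edge

- from $r$-node $k$ to $s$-node $l$ if $\Pi_1$ has a point with $(r,s)\in I_{k+1}\times I_l$;
- from $s$-node $l$ to $r$-node $k$ if $\Pi_2$ has a point with $(r,s)\in I_k\times I_{l+1}$.

The edges are independent, and the graph does not depend on the embedding.

Give an $r$-node the value $\sup_{I_k}g$ and an $s$-node the value $\sup_{I_l}\tilde g$. By (5) and (6), following an edge lowers the value by at most
$$2w+C(\alpha H+H^2).\tag{7}$$

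A node near $J$ has at least $\alpha^2/(2w)=n^{1-o(1)}$ possible successors. By Lemma 2, each edge is present with probability at least $cnw^2\alpha^{d-3}$. Even after excluding any $n^{3/4}$ nodes, the expected number of successors is at least
$$cnw\alpha^{d-1}=cK_0\epsilon^{d-1}.$$
Choose $K_0\ge1$ so that there are at least four such successors with probability at least $1-\exp(-10)$.

**Growth.** Start with the $m_0=\lceil\ln n\rceil$ $r$-nodes just above the bin containing $\rho$. Their values are at least $g(\rho)-m_0w$.

Given a generation of $m\ge m_0$ nodes, examine them in turn. From each, keep four successors not kept before, if it has them. No node is examined twice. So half or more of the nodes fail with probability at most $2^m\exp(-5m)\le n^{-4}$. Otherwise, take $2m$ of the kept nodes as the next generation.

Stop after $t$ generations, where $t$ is the least even integer with $2^t\ge n^{2/3}$. For large $n$ we have $t\le\ln n$, and fewer than $n^{3/4}$ nodes are ever kept. All lie within $O(m_0w+t\alpha^2)=o(1)$ of $\rho$. By (7), we obtain a set $F$ of at least $n^{2/3}$ $r$-nodes with
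$$\sup_{I_k}g\ge g(\rho)-E\quad(k\in F),\qquad E=C\big(K_0\ell_n+\epsilon H+H^2\ln n\big).$$

The *downward graph* uses $I_{k-1}$ and $I_{l-1}$ in place of $I_{k+1}$ and $I_{l+1}$, and infima in place of suprema. Starting just below $\sigma$, it gives in the same way a set $F'$ of at least $n^{2/3}$ $s$-nodes within $o(1)$ of $\sigma$, with
$$\inf_{I_l}\tilde g\le\tilde g(\sigma)+E\quad(l\in F').$$

**Joining the two sets.** The cells $I_{k+1}\times I_{l-1}$ with $k\in F$ and $l\in F'$ lie in the band $\epsilon^2/2\le r-s\le4\epsilon^2$. Their total area is at least $n^{4/3}w^2\ge n^{-2/3}$, and they are independent of $\Pi_3$. So $\Pi_3$ misses them with probability at most $\exp(-c_\epsilon n^{1/3})$.

Applying (5) and (6) at a point in one of these cells gives
$$g(\rho)-\tilde g(\sigma)\le2E+4w+C(\epsilon H+H^2).$$
This is the first term of the minimum. The construction depends on $\rho$ and $\sigma$ only through their bins, so a union bound over $O(n^2)$ pairs of bins finishes the proof. ∎

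### E. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Theorem 1 gives the lower bound. For the upper bound, consider the following countable list of events, each of which holds with high probability.

- The conclusion of Lemma 5, for each pair $i,j$, each rational interval $J$ and each small rational $\epsilon$.
- For each $i$, each rational ball $B\subset\Omega$ and each compact rational interval $J$ in the interior of $r_i(B)$: every subinterval of $J$ of length $(\ln n)^2/n$ contains the radius $r_i$ of a sample point in $B$.

The second kind follows from a union bound, since each such subinterval has expected count at least $c(\ln n)^2$.

Suppose the upper bound fails for every constant. Then for each $m$ there are arbitrarily large samples which satisfy the first $m$ events and have an exact embedding with error above $m\ell_n$. Fix such a sequence. From here on the argument is deterministic.

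The samples become dense, so the errors tend to zero by Lemma 4. Apply similarities so that $H=\max_k\|\hat x_k-x_k\|$ satisfies
$$H\le2\operatorname{err}(\hat X),\qquad H\to0,\qquad H/\ell_n\to\infty .$$

**Linearizing.** On the sample, put $v=(\hat x-x)/H$, so that $\|v\|\le1$. Put $G_i(r)=(\phi_i(r)^2-r^2)/H$. Up to the largest sample radius we have $|g_i|\le2H$, so $G_i=2rg_i/H+O(H)$ is bounded. At sample points,
$$G_i(r_i(x))=2(x-a_i)\cdot\big(v(x)-v(a_i)\big)+O(H).\tag{8}$$

Pass to a subsequence along which each $v(a_i)$ converges. Since $\sum\lambda_i(x-a_i)=0$, the sum $\sum\lambda_iG_i\circ r_i$ converges on the sample to an affine function of $x$. This function lies in $\mathcal V$, so it can be written as $\sum\lambda_i(\mu_ir_i^2+\nu_i)$. Define
$$\Psi_i^n(r)=\lambda_i\big(G_i(r)-\mu_ir^2-\nu_i\big).$$
Then
$$\sum\Psi_i^n\circ r_i\to0\quad\text{on the sample.}\tag{9}$$

**Equicontinuity.** Call a radius $\rho\in(0,R_i)$ *regular for $i$* if
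$$\lim_{\eta\to0}\ \limsup_n\ \sup_{|r-\rho|\le\eta}|\Psi_i^n(r)-\Psi_i^n(\rho)|=0 .$$
The minimum in Lemma 5 is $o(H)$: use its first term when $H\le n^{-1/4}$ and its second otherwise. Hence every positive radius below $\max_{j\le d+2}\|a_i-a_j\|$ is regular for $i$.

We claim that all radii in $(0,R_i)$ are regular. Let $R_i'\le R_i$ be maximal such that all radii in $(0,R_i')$ are regular for $i$. Let $U$ be the intersection of the closed balls with centers $a_i$ and radii $R_i'$. It is convex and contains the convex hull of $a_1,\dots,a_{d+2}$.

Suppose some $R_i'<R_i$. Then $\Omega\not\subset U$, so $\partial U\cap\Omega$ has positive surface area. Spheres with distinct centers meet in a set of zero area. So there is a point $x^*\in\partial U\cap\Omega$, not a landmark, which lies on exactly one of the spheres. Let $i$ now denote the index of that sphere.

For every $x$ near $x^*$, the radius $r_j(x)$ is regular for each $j\ne i$. By (9), the oscillation of $\Psi_i^n\circ r_i$ over the sample points in a small ball about $x$ is then eventually as small as we please.

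Near $r_i(x)$, the radii of these points have gaps at most $(\ln n)^2/n$. This is $o(H)$ because $d\ge2$. Across a gap $r'\le r\le r''$, monotonicity of $\phi_i$ gives
$$G_i(r')-o(1)\le G_i(r)\le G_i(r'')+o(1).$$
So $r_i(x)$ is regular for $i$. As $x$ varies near $x^*$, these radii cover a neighborhood of $R_i'$. This contradicts maximality and proves the claim.

**The limit is a similarity.** By the Arzelà–Ascoli argument, a subsequence of each $\Psi_i^n$ converges locally uniformly on $(0,R_i)$ to a continuous function. By (9) and density of the sample, the limits satisfy the hypothesis of Lemma 3. That lemma and the remark on extreme radii show that each $G_i\circ r_i$ converges on the sample to a member of $\mathcal V$.

By (8), the same is true of each $(x-a_i)\cdot v$. The differences $a_i-a_j$ span $\mathbb R^d$. So $v$ converges on the sample to a map
$$V(x)=b+Qx+\|x\|^2z\qquad\text{with }x\cdot V(x)\in\mathcal V .$$
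The cubic term of $x\cdot V(x)$ forces $z=0$. The quadratic term forces $Q$ to be a multiple of the identity plus a skew-symmetric matrix. Thus $T(y)=\exp(-HQ)\,y-Hb$ is a similarity, and uniformly in $k$,
$$T\hat x_k-x_k=H\big(v(x_k)-V(x_k)\big)+O(H^2)=o(H).$$
This contradicts $H\le2\operatorname{err}(\hat X)$. ∎

**Proof of Corollary 1.** By Theorem 2, choose $T$ which places every sample point within $C\ell_n$ of its true position. With high probability, the gaps between sample radii which meet $[\eta_0,R_i-\eta_0]$ have length at most $(\ln n)^2/n\le\ell_n$.

By (4), any $x\in\overline\Omega$ lies in such a gap for $d+1$ landmarks. For each of them, the order constraints give
$$\|T\hat x-a_i\|=\|x-a_i\|+O(\ell_n).$$
Squaring and subtracting gives $(a_i-a_j)\cdot(T\hat x-x)=O(\ell_n)$. These landmarks are affinely independent, so $\|T\hat x-x\|=O(\ell_n)$. ∎
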